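\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\clip}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Stable Course Allocation by Lowering\\ at Most One Credit Limit per Course}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In course allocation with credits, $n$ students and $m$ courses have strict preferences over each other. Each course has an upper quota, and each student has a credit limit and possibly further downward-feasible constraints, such as timetable clashes. A stable matching need not exist. We prove that every instance has a pair-stable matching once the credit limits of at most $m$ students are lowered, however large $n$ is and with every quota unchanged. The original instance therefore has a non-wasteful matching in which at most $m$ students belong to blocking pairs. If credit limits are the only constraints on students and credits are integers of size at most $k$, then no limit has to fall by more than $k-1$. The number of changed limits is optimal up to lower-order terms: with student-specific excluded combinations, $m-\log_2 m-6$ changes can be necessary. If students can take at most $\ell$ courses and all quotas are at least $q$, one can instead use a lottery that lowers each student's limit with probability at most $8\ell^2/q$. Finally, for every fixed $\gamma\in(0,1)$, finding a matching in which at most $m+n^{1-\gamma}$ students belong to blocking pairs is PPAD-complete, even if every course has one or two credits.
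\end{abstract}

\noindent
{\bf Keywords:} Course Allocation problem; credits; stable matching; capacity modification; PPAD

\section{Introduction}
\label{sec:intro}

\subsection{Background and motivation}

Rodr\'iguez and Manlove \cite{RM} introduced a model of course allocation in which students rank individual courses, courses rank students, and different courses use up different amounts of a student's credit limit. The strongest of their four notions of stability, \emph{pair stability}, is the direct analogue of the classical one. It may be unattainable with two students and three courses, and deciding whether it is attainable is NP-hard. Their general existence result for this notion assumes that all courses rank the students in the same order.

A university that cannot have a stable allocation needs to know how close to one it can get. Rodr\'iguez and Manlove raise this question in two forms: they ask about matchings with as little blocking as possible, and about changing quotas so that a stable matching exists. Since a university has far more students than courses, the main issue is whether the damage has to grow with the number of students.

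There is a reason to expect that it does. The usual way to handle complementarities is to find a fractional solution and round it, which leaves each course a few seats above or below its quota. A quota, however, is often the size of a room. If it cannot be changed, then one student too many is infeasible, and one empty seat gives a justified complaint to every student who was turned away. To keep the number of complaints small, every popular course has to be filled \emph{exactly}.

We show that this can always be done. It is enough to lower the credit limit of at most one student for each full course. All quotas, all preference lists and the limits of all other students remain as they were, and the resulting instance has a pair-stable matching.

\subsection{Related work}

When all quotas equal $1$, the model is the {\sc hospitals/residents with sizes} problem, with students in the role of hospitals. McDermid and Manlove \cite{MM} proved that deciding the existence of a pair-stable matching is NP-complete in this case. NP-hardness was shown for first-coalition stability in \cite{RM}, and for coalition stability by Hu and Plaxton \cite{HP}. If credit limits are the only constraints on students, the weakest notion, pair-size stability, can always be achieved \cite{BKLN,RM}; see also Delacr\'etaz \cite{Del}. It can, however, leave a student in one large course that she ranks last while all the smaller courses on her list are empty.

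Several papers restore stability by changing capacities. Dean, Goemans and Immorlica \cite{DGI} allow each hospital to exceed its capacity by one resident. Kawase and Iwasaki \cite{KI} and Nguyen, Nguyen and Teytelboym \cite{NNT} give related results for budgets and for multidimensional knapsack constraints. In our terms, these results allow the limit of \emph{every} student to change. Nguyen and Vohra \cite{NV} change hospital quotas in markets with couples, and Cs\'aji \cite{Cs1} applies their method to other problems. The competitive mechanisms of Budish \cite{Bud} and of Kornbluth and Kushnir \cite{KK} likewise meet course quotas only approximately. Kamada and Kojima \cite{KaKo} keep general downward-closed constraints exact and eliminate justified envy, at the price of waste.

We use several established ideas. Describing matchings by market-clearing cutoffs is standard \cite{AL}, as is the use of fixed points in large markets with complementarities \cite{CKK}. A bound of one exceptional agent per good is familiar from the Shapley--Folkman lemma \cite{Starr}. That lemma leaves the exceptional agents with mixtures of bundles, and Example~\ref{ex:triangle} below shows that discarding a few students cannot repair this. Our new step is to arrange, inside the fixed-point argument, that the exceptional students hold fractional bundles that can be rounded with no error at any course. The rounding tools come from \cite{BF,BCKM,ST}. On the computational side, the closest result is due to Cs\'aji \cite{Cs2}, who proved that near-feasible stable matchings with couples are PPAD-hard to find. Like his, our reduction starts from {\sc pure-circuit} \cite{DFHM} and uses blocks of identical students.

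\subsection{Our contributions}

Throughout, there are $n$ students and $m$ courses, preferences are strict, and there are no lower quotas. Table~\ref{tab:results} summarises the existence results.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Constraints on students & Always sufficient & Sometimes necessary\\
\hline
Downward-feasible & $m$ limits lowered [T\ref{thm:main}] & $m-\log_2m-6$ limits [T\ref{thm:lower}]\\
\hline
Credit limits only, & $m$ limits lowered, & $\lfloor (m-1)/2\rfloor$ limits,\\
credits in $\{1,\dots,k\}$ & each by at most $k-1$ [T\ref{thm:credit}] & already for $k=2$ [P\ref{prop:half}]\\
\hline
Downward-feasible, at most $\ell$ & each limit lowered with & \\
courses each, quotas at least $q$ & probability at most $8\ell^2/q$ [T\ref{thm:lottery}] & \\
\hline
\end{tabular}
\caption{Changes to credit limits that yield a pair-stable matching. Course quotas are never changed. T and P stand for theorem and proposition.}
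\label{tab:results}
\end{table}

The central result is Theorem~\ref{thm:main}. Its bound does not depend on the number of students, the credit values, the number of courses that a student takes, or the form of her downward-feasible constraints. Theorem~\ref{thm:lower} shows that at this level of generality the leading constant is optimal. When there are only credit limits, Theorem~\ref{thm:credit} also makes each change smaller than the largest course. For example, with courses of one and two credits, at most $m$ students each have their limit lowered by one credit.

These results also apply when no limit may be changed. Every instance has a matching that wastes no seat and in which at most $m$ students belong to blocking pairs (Corollary~\ref{cor:waste}). By Proposition~\ref{prop:half}, the worst-case minimum number of such students is therefore $\Theta(m)$. Without the guarantee on waste, the upper bound extends to arbitrary preferences over feasible sets of courses (Proposition~\ref{prop:bundles}).

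Our existence proofs use Brouwer's theorem and do not give polynomial-time algorithms. Theorem~\ref{thm:ppad} explains why: finding the matchings of Theorems~\ref{thm:main} and~\ref{thm:credit} is PPAD-complete, and the problem remains hard if a further $n^{1-\gamma}$ students may block, for any fixed $\gamma\in(0,1)$.

\subsection{Structure of the paper}

Section~\ref{sec:model} gives the model and its basic properties. Section~\ref{sec:existence} proves the existence theorems, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:complexity} deals with computational complexity, and Section~\ref{sec:conclusion} lists open problems.

\section{Model}
\label{sec:model}

We follow \cite{RM}. An instance of {\sc course allocation} ({\sc ca}) has a set $S$ of $n$ students and a set $C$ of $m$ courses. Each student $s$ has a non-empty, strictly ordered list $P(s)$ of acceptable courses. Each course $c$ strictly orders the set $P(c)$ of students who list it. Course $c$ has a positive integer number of credits $O(c)$ and a positive integer upper quota $q^+(c)$. We write $O(B)=\sum_{c\in B}O(c)$ and $k=\max_c O(c)$.

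Student $s$ has an integer credit limit $T(s)\geq0$ and a \emph{downward-feasible} family $F_s$, that is, a non-empty family of subsets of $P(s)$ that is closed under taking subsets. A set $B$ is \emph{feasible} for $s$ if $B\in F_s$ and $O(B)\leq T(s)$. The instance is \emph{credit-only} if each $F_s$ contains all subsets of $P(s)$. In computational statements we assume, as in \cite{RM}, that feasibility can be tested in polynomial time.

For a set $M$ of acceptable pairs, $C_M(s)$ denotes the set of courses paired with $s$, and we say that $s$ \emph{holds} these courses. The set $M$ is a \emph{matching} if each $C_M(s)$ is feasible and each course $c$ has at most $q^+(c)$ students. A course with exactly $q^+(c)$ students is \emph{full}, and one with fewer is \emph{undersubscribed}. A course $c\in P(s)$ is \emph{available} to $s$ if she holds it, or it is undersubscribed, or it prefers $s$ to one of its students. Let $A_M(s)$ be the set of courses available to $s$.

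\begin{definition}[\cite{RM}]
A pair $(s,c)$ with $c\in A_M(s)\setminus C_M(s)$ is a \emph{blocking pair} if $(C_M(s)\setminus D)\cup\{c\}$ is feasible for some set $D\subseteq C_M(s)$, possibly empty, of courses that $s$ ranks below $c$. We then call $s$ a \emph{blocking student}. A matching is \emph{pair-stable} if it has no blocking pair.
\end{definition}

Subsets of feasible sets are feasible, so we may always take $D$ to consist of all the courses of $C_M(s)$ below $c$. We call a matching \emph{non-wasteful} if no blocking pair contains an undersubscribed course.

The other three notions of \cite{RM} concern a non-empty set $B\subseteq A_M(s)\setminus C_M(s)$ and a set $D\subseteq C_M(s)$ such that $(C_M(s)\setminus D)\cup B$ is feasible and $O(B)\geq O(D)$. They give a \emph{first-blocking coalition} if $s$ prefers some course of $B$ to all of $D$, a \emph{blocking coalition} if she prefers every course of $B$ to all of $D$, and a \emph{size-blocking pair} if in addition $|B|=1$. In each case $s$ forms a blocking pair with the best course of $B$. Our upper bounds therefore hold for all four notions.

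\begin{example}
\label{ex:triangle}
Let $N$ be odd. Courses $c_1,c_2,c_3$ have one credit and quota $N$, and course $d$ has two credits and quota $6N$. For each $i$, with indices taken modulo $3$, there are $2N$ students of type $i$, with limit $2$ and list $c_i\succ d\succ c_{i+1}$. Course $c_{i+1}$ ranks type $i$ above type $i+1$.

Delete any set of fewer than $N=n/6$ students, and suppose that the rest have a pair-stable matching. Since $d$ is available to everyone, a student of type $i$ who does not hold $c_i$ holds $d$. If a student of type $i$ held $c_i$ alone, then $c_{i+1}$ would have fewer than $N$ students of type $i$, and she would block with it. So every student holds an even number of one-credit courses. Each $c_i$ is full, as more than $N$ students rank it first. This is impossible because $3N$ is odd.

In contrast, it suffices to lower one limit. Give their first choice to the $(N+1)/2$ students of type $1$, the $(N+1)/2$ of type $2$ and the $(N-1)/2$ of type $3$ who rank highest there. Lower the limit of one of these students of type $1$ to one credit. Give the other selected students their third choice as well, and give $d$ to everyone else. Each $c_i$ is now full, and the matching is pair-stable.
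\end{example}

For $A\subseteq P(s)$, the \emph{greedy choice} $G_s(A)$ is obtained by scanning $A$ from best to worst and taking each course that is feasible together with those already taken. An \emph{initial segment} of a set of courses consists of its $j$ best members, for some $j\geq0$.

\begin{definition}
A blocking pair $(s,c)$ is a \emph{tail pair} if $s$ prefers every course that she holds to $c$. A matching is \emph{top-stable} if all its blocking pairs are tail pairs.
\end{definition}

\begin{lemma}
\label{lem:greedy}
Let $M$ be a matching, let $s$ be a student, and let $A_M(s)\subseteq A\subseteq P(s)$.
\begin{enumerate}
\item[(i)] If $s$ is not a blocking student, then $C_M(s)=G_s(A_M(s))$.
\item[(ii)] If $C_M(s)=G_s(A)$, then $s$ is not a blocking student.
\item[(iii)] If $C_M(s)$ is an initial segment of $G_s(A)$, then every blocking pair containing $s$ is a tail pair.
\end{enumerate}
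\end{lemma}
\begin{proof}
For (i), suppose inductively that the two sets agree above some $c\in A_M(s)$. If $s$ holds $c$, then $c$ is feasible together with her better courses, so the scan takes it. If she does not, then the scan rejects $c$, because $(s,c)$ does not block.

For (ii) and (iii), let $(s,c)$ be a blocking pair, and in case (iii) assume that it is not a tail pair. Then $c\in A$, and $C_M(s)$ agrees with $G_s(A)$ on $c$ and on all courses above $c$. Since $(s,c)$ blocks, the scan of $A$ takes $c$. Hence $s$ holds $c$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:lowering}
A top-stable matching $M$ becomes pair-stable when the limit of each blocking student $s$ is lowered to $O(C_M(s))$.
\end{lemma}
\begin{proof}
Clearly $M$ remains a matching. A pair $(s,c)$ that blocks after the change also blocked before it. So it is a tail pair, and the limit of $s$ was lowered. She has no spare credits and can drop no course for $c$, a contradiction.
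\end{proof}

\section{Restoring stability}
\label{sec:existence}

By Lemma~\ref{lem:lowering}, we need a top-stable matching with few blocking students. Each course will admit students down to a real-valued cutoff in its list, so at most one student per course is partly admitted. As the cutoff passes a student, her greedy choice may change completely. We do not interpolate directly between her old and new choices. Instead she gives up her old choice one course at a time, starting from the bottom, and then builds up the new one. At every moment at most one of her courses is fractional, and she can be given or denied that course without affecting any other.

\subsection{Cutoffs and rounding}

Write $\clip{u}=\min\{1,\max\{0,u\}\}$, and let $\one_B$ be the indicator vector of a set $B$. A \emph{response} for student $s$ is a continuous map $\varphi_s:[0,1]^{P(s)}\to[0,1]^{P(s)}$ such that $\varphi_s(y)_c=0$ whenever $y_c=0$.

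Fix a response for each student. Let $\mathrm{rank}_c(s)$ be the position of $s$ in $P(c)$, counting from $1$. For a \emph{cutoff vector} $t\in[-1,n+1]^C$ and each acceptable pair $(s,c)$, define
\[
y_{sc}=\clip{t_c-\mathrm{rank}_c(s)+1},\qquad x_{sc}=\varphi_s(y_s)_c,\qquad x(c)=\sum_{s\in P(c)}x_{sc},
\]
where $y_s=(y_{sc})_{c\in P(s)}$. A student is \emph{borderline} if $y_s$ is not integral. For $0\leq\eps<1$, we call $t$ \emph{$\eps$-clearing} if every course has $x(c)\leq q^+(c)+\eps$, and every course with some $y_{sc}<1$ has $x(c)\geq q^+(c)-\eps$.

Let $\Phi(t)_c$ be the point of $[-1,n+1]$ nearest to $t_c+q^+(c)-x(c)$.

\begin{lemma}
\label{lem:clearing}
If $\|\Phi(t)-t\|_\infty\leq\eps<1$, then $t$ is $\eps$-clearing. Moreover, a $0$-clearing cutoff vector exists.
\end{lemma}
\begin{proof}
If $x(c)>q^+(c)+\eps$, then $|\Phi(t)_c-t_c|\leq\eps$ forces $\Phi(t)_c=-1$ and $t_c<0$. Then every $y_{sc}$ is $0$, so $x(c)=0$, a contradiction. If $x(c)<q^+(c)-\eps$, then in the same way $t_c>n$, so every $y_{sc}$ is $1$. Finally, $\Phi$ is a continuous map from a cube to itself, so it has a fixed point by Brouwer's theorem.
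\end{proof}

A set $M$ of acceptable pairs \emph{respects} $t$ if $y_{sc}>0$ for all $(s,c)\in M$, no course exceeds its quota, and every course with some $y_{sc}<1$ is full.

\begin{observation}
\label{obs:respect}
If a matching $M$ respects $t$, then $y_{sc}=1$ for all $c\in A_M(s)\setminus C_M(s)$, and the number of borderline students is at most the number of full courses.
\end{observation}
\begin{proof}
If $y_{sc}<1$, then $c$ is full and $y_{s'c}=0$ for all $s'$ below $s$ in $P(c)$. So $c$ is available to $s$ only if she holds it. Each course has at most one fractional $y_{sc}$, and is full if it has one.
\end{proof}

From now on let $\eps=1/(4knm)$. Let $\mathcal L$ be the family consisting of the following sets of acceptable pairs:
\begin{itemize}
\item every singleton;
\item for each course, the set of pairs containing it;
\item for each student $s$ and each $h\in\{1,\dots,k\}$, the set of pairs $(s,c)$ with $O(c)\geq h$, if it is non-empty.
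\end{itemize}
There are at most $3nm$ distinct sets in $\mathcal L$. For $Z\in\mathcal L$, write $x(Z)=\sum_{(s,c)\in Z}x_{sc}$. The next lemma is a form of the rounding used in \cite{BCKM,ST}. The sets of the third kind are needed only in Section~\ref{sec:creditonly}.

\begin{lemma}
\label{lem:rounding}
Let $t$ be $\eps$-clearing. There is a set $M$ of acceptable pairs that respects $t$ and satisfies the following for every $Z\in\mathcal L$:
\begin{enumerate}
\item[(i)] $\lfloor x(Z)\rfloor\leq|M\cap Z|\leq\lceil x(Z)\rceil$;
\item[(ii)] if $x(Z)$ is within $\eps$ of an integer, then $|M\cap Z|$ equals that integer.
\end{enumerate}
Given rational $x$, such a set can be found in polynomial time.
\end{lemma}
\begin{proof}
The family $\mathcal L$ is the union of two laminar families, so its incidence matrix is totally unimodular. The bounds in (i) thus define an integral polytope that contains $x$. Hence $x$ is the expectation of $\one_M$ for a random set $M$ satisfying (i). For each $Z$, condition (ii) fails with probability at most $\eps$. As $\eps|\mathcal L|<1$, some outcome satisfies (ii) for all $Z$. The equations in (ii) therefore define a non-empty face of the polytope, and linear programming finds a vertex of this face.

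By (i) for singletons, $(s,c)\in M$ implies $x_{sc}>0$, and so $y_{sc}>0$. Applying (i) and (ii) to the set of pairs of each course gives the other two requirements for respecting $t$.
\end{proof}

\subsection{Arbitrary downward-feasible constraints}

\begin{theorem}
\label{thm:main}
Every instance of {\sc ca} has a top-stable matching in which the number of blocking students is at most the number of full courses. Hence a pair-stable matching exists after the credit limits of at most $m$ students are lowered.
\end{theorem}
\begin{proof}
Fix a student $s$ with list $c_1\succ\dots\succ c_L$. For $y\in[0,1]^L$ put
\[
A(y)=\{c_j:y_j>1/2\},\qquad \rho(y)=\min_{1\leq i\leq L}\bigl(i-1+L\,|2y_i-1|\bigr),
\]
and define
\[
\varphi_s(y)_j=
\begin{cases}
\clip{\rho(y)-j+1}&\text{if }c_j\in G_s(A(y)),\\
0&\text{otherwise.}
\end{cases}
\]
This is $0$ when $y_j=0$. We claim that $\varphi_s$ is $2L$-Lipschitz in the maximum norm. Let $\|y-y'\|_\infty=\eta$ and fix $j$. If $A(y)$ and $A(y')$ agree on $c_1,\dots,c_j$, then $c_j$ is in both greedy choices or in neither. The $j$th coordinates then differ by at most $|\rho(y)-\rho(y')|\leq2L\eta$. Otherwise $1/2$ lies between $y_i$ and $y'_i$ for some $i\leq j$. Then $\rho(y)$ and $\rho(y')$ are both at most $j-1+2L\eta$, so both $j$th coordinates lie in $[0,2L\eta]$. This proves the claim, so $\varphi_s$ is a response.

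Take an $\eps$-clearing $t$ for these responses by Lemma~\ref{lem:clearing}, and take $M$ from Lemma~\ref{lem:rounding}. Read along $G_s(A(y_s))$ from best to worst, the coordinates of $\varphi_s(y_s)$ consist of ones, then at most one fractional value, then zeros. All other coordinates are zero. Thus $C_M(s)$ is an initial segment of $G_s(A(y_s))$, and in particular $M$ is a matching.

Observation~\ref{obs:respect} now gives $A_M(s)\subseteq A(y_s)$, so $M$ is top-stable by Lemma~\ref{lem:greedy}(iii). If $s$ is not borderline, then $\rho(y_s)=L$ and $C_M(s)=G_s(A(y_s))$, so she does not block by Lemma~\ref{lem:greedy}(ii). Observation~\ref{obs:respect} bounds the number of borderline students, and Lemma~\ref{lem:lowering} gives the last statement.
\end{proof}

If the limits are left as they were, the blocking students can take up empty seats without creating any further blocking students.

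\begin{corollary}
\label{cor:waste}
Every instance of {\sc ca} has a non-wasteful matching with at most $m$ blocking students.
\end{corollary}
\begin{proof}
Take $M$ from Theorem~\ref{thm:main} and consider its blocking students in turn. Each scans, from best to worst, the courses that she ranks below all those she holds in $M$. She takes every course that is currently undersubscribed and feasible to add. Let $M'$ be the result.

A course that gains a student was undersubscribed in $M$, and so was available to all of its list. Hence $A_{M'}(s)\subseteq A_M(s)$ for every $s$, and students who do not block $M$ do not block $M'$.

Suppose that $(s,c)$ blocks $M'$ and that $c$ is undersubscribed in $M'$. Then $s$ blocks $M$, and $c$ was undersubscribed throughout. If $s$ prefers $c$ to some course of $C_M(s)$, then her courses above $c$ are the same in $M$ and $M'$. So $(s,c)$ blocks $M$ and is not a tail pair, a contradiction. Otherwise she scanned $c$ while holding exactly the courses of $C_{M'}(s)$ above $c$, and she would have taken it.
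\end{proof}

The same method covers other preferences over sets of courses, including the additively separable preferences proposed in \cite{RM}.

\begin{proposition}
\label{prop:bundles}
Suppose that each student has an arbitrary weak order over her feasible sets. Then there is a matching $M$ in which all but at most $m$ students $s$ hold a most-preferred feasible subset of $A_M(s)$.
\end{proposition}
\begin{proof}
For each $A\subseteq P(s)$, fix a most-preferred feasible subset $B_s(A)$. With $A(y)$ as above, let $\varphi_s(y)=\bigl(\min_c|2y_c-1|\bigr)\one_{B_s(A(y))}$. This is continuous, since the scalar factor vanishes wherever $A(y)$ is not locally constant. Lemmas~\ref{lem:clearing} and~\ref{lem:rounding} give a set $M$ with $C_M(s)\subseteq B_s(A(y_s))$ for all $s$, so $M$ is a matching. Equality holds unless $s$ is borderline. By Observation~\ref{obs:respect}, $A_M(s)\subseteq A(y_s)$ and at most $m$ students are borderline.
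\end{proof}

\subsection{Credit limits only}
\label{sec:creditonly}

In Theorem~\ref{thm:main}, a blocking student may lose much of her schedule. In credit-only instances this can be avoided. We now let a borderline student hold several fractional courses, and we measure her load in a way that anticipates the rounding.

\begin{theorem}
\label{thm:credit}
In a credit-only instance, the matching of Theorem~\ref{thm:main} can be chosen so that every blocking student $s$ holds at least $T(s)-k+1$ credits. Hence a pair-stable matching exists after the limits of at most $m$ students are lowered by at most $k-1$ each.
\end{theorem}
\begin{proof}
Fix a student $s$ with list $c_1\succ\dots\succ c_L$, and write $T=T(s)$.

\medskip\noindent\emph{Measuring the load.}
Let $g$ be the piecewise linear function with breakpoints $g(j)=j$ and $g(j+\eps)=j+1-\eps$ for all integers $j\geq0$. Its slopes lie between $\eps$ and $1/\eps$. For $z\in[0,1]^L$ define
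\[
W(z)=\sum_{h=1}^k g\Bigl(\sum_{j:\,O(c_j)\geq h}z_j\Bigr).
\]
Then $W(\one_B)=O(B)$ for every $B\subseteq P(s)$. Suppose that Lemma~\ref{lem:rounding} rounds a sum $u$ to the integer $u'$. If $u-\lfloor u\rfloor\leq\eps$, then $u'=\lfloor u\rfloor$. Otherwise $g(u)\geq\lceil u\rceil-\eps$. In both cases $g(u)-1\leq u'\leq g(u)+\eps$. Summing over $h$ and using $k\eps\leq1/4$, the set $M$ of that lemma satisfies
\begin{equation}
\label{eq:load}
W(\varphi_s(y_s))-k\;\leq\;O(C_M(s))\;\leq\;W(\varphi_s(y_s))+\tfrac14.
\end{equation}

\noindent\emph{Truncation.}
For $\tau\geq0$, let $z^\tau$ consist of the first $\tau$ units of $z$ in preference order:
\[
z^\tau_j=\min\bigl\{z_j,\ \max\{0,\ \tau-z_1-\dots-z_{j-1}\}\bigr\}.
\]
Let $\psi(z)=z^\tau$ for the largest $\tau\in[0,\|z\|_1]$ with $W(z^\tau)\leq T+1/2$. So either $\psi(z)=z$ or $W(\psi(z))=T+1/2$. The quantity $W(z^\tau)$ is Lipschitz in $z$, and increases at rate at least $\eps$ in $\tau$ on $[0,\|z\|_1]$. Hence $\psi$ is Lipschitz, with a constant polynomial in $m$, $k$ and $1/\eps$.

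We need the value of $\psi$ at an integral point $\one_A$. Let $Q$ be the longest initial segment of $A$ with $O(Q)\leq T$. Then $G_s(A)$ consists of $Q$ followed by some further courses $e_1\succ\dots\succ e_r$, where $0\leq r\leq m$. If $Q=A$, then $r=0$ and $\psi(\one_A)=\one_Q$. Otherwise let $c^*$ be the course of $A$ that follows $Q$. Then $O(Q)+O(c^*)\geq T+1$, so $O(Q)\geq T-k+1$ and $c^*\notin G_s(A)$. Moreover
\[
W(\one_Q+\eps\one_{\{c^*\}})=O(Q)+(1-\eps)O(c^*)>T+\tfrac12 .
\]
Therefore $\psi(\one_A)=\one_Q+f\one_{\{c^*\}}$ for some $0\leq f<\eps$.

\medskip\noindent\emph{The response.}
Given $y$, put $z_j=\clip{2y_j-1/2}$ and $\delta=\max_j\min\{y_j,1-y_j\}$. If $\delta\geq1/4$, let $\varphi_s(y)=\psi(z)$. If $\delta\leq1/4$, then $z=\one_A$ for $A=\{c_j:y_j\geq3/4\}$, and with the notation above we let
\[
\varphi_s(y)=\psi(\one_A)+\sum_{i=1}^r\clip{m(1-4\delta)-i+1}\,\one_{\{e_i\}}.
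\]
The definitions agree when $\delta=1/4$. The region $\delta\leq1/4$ consists of disjoint closed boxes, on each of which $A$ is constant. So $\varphi_s$ is Lipschitz, again with a constant polynomial in $m$, $k$ and $1/\eps$. Also $\varphi_s(y)_j=0$ when $y_j=0$. Thus $\varphi_s$ is a response.

\medskip\noindent\emph{The matching.}
Obtain $t$ and $M$ from Lemmas~\ref{lem:clearing} and~\ref{lem:rounding}, and evaluate $z$ and $\delta$ at $y=y_s$. If $\delta<1/4$, then the coordinate $f$, if present, is rounded to $0$ by Lemma~\ref{lem:rounding}(ii). So $C_M(s)$ is an initial segment of $G_s(A)$ that contains $Q$, and it is all of $G_s(A)$ if $\delta=0$ or $Q=A$. If $\delta\geq1/4$, then \eqref{eq:load} gives $O(C_M(s))\leq T+3/4$, and hence $O(C_M(s))\leq T$. Thus $M$ is a matching, and Observation~\ref{obs:respect} applies.

Let $(s,c_j)$ be a blocking pair. Suppose first that $\delta<1/4$. Then $A_M(s)\subseteq A$. By Lemma~\ref{lem:greedy}, the pair is a tail pair and $C_M(s)\neq G_s(A)$. So $\delta>0$ and $Q\neq A$, and $s$ holds at least $O(Q)\geq T-k+1$ credits.

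Suppose next that $\delta\geq1/4$. We have $y_j=1$ by Observation~\ref{obs:respect}, so $z_j=1$. Since $s$ does not hold $c_j$, we have $\psi(z)_j<1$. Hence $\psi(z)$ vanishes below $c_j$, and the pair is a tail pair. Also $W(\psi(z))=T+1/2$, so by \eqref{eq:load} and integrality $s$ holds at least $T-k+1$ credits.

In both cases $s$ is borderline. Observation~\ref{obs:respect} and Lemma~\ref{lem:lowering} complete the proof.
\end{proof}

A decrease proportional to $k$ can be necessary. For even $k$, multiply the credits in Example~\ref{ex:triangle} by $k/2$ and set every limit to $3k/2-1$. Lowering limits by less than $k/2$ then changes no feasible set, so it cannot produce a pair-stable matching.

\subsection{Large classes}

The preceding theorems place the burden on students who happen to be at a cutoff. If classes are large, it can instead be spread by a lottery, although more than $m$ students may then be affected. We set aside random students who can each absorb one seat of rounding error, in the spirit of the absorbing method \cite{RRS}. The rounding is that of Beck and Fiala \cite{BF}, randomised so as to preserve expectations. Nguyen, Peivandi and Vohra \cite{NPV} used iterated rounding to obtain lotteries over allocations that may exceed the quotas.

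\begin{theorem}
\label{thm:lottery}
Suppose that every feasible set has at most $\ell\geq1$ courses and every quota is at least $q\geq1$. Then there is a probability distribution over top-stable matchings under which each student blocks with probability at most $8\ell^2/q$. Each outcome is pair-stable once the limits of its blocking students are lowered.
\end{theorem}
\begin{proof}
Let $p=8\ell^2/q$. We may assume that $p\leq1$. An \emph{option} for $s$ is a pair $(A,j)$ with $A\subseteq P(s)$ and $0\leq j\leq\ell$. If $1\leq j\leq|G_s(A)|$, let $B^-$ and $B^+$ consist of the first $j-1$ and the first $j$ courses of $G_s(A)$, respectively. Otherwise let $B^-=B^+=G_s(A)$.

Given $y$, draw $A$ by including each course $c$ independently with probability $y_c$. Independently, let $j=0$ with probability $1-p$, and let $j$ take each other value with probability $p/\ell$. Then
\[
\varphi_s(y)_c=\tfrac12\bigl(\Pr[c\in B^-]+\Pr[c\in B^+]\bigr)
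\]
is a response. Take a $0$-clearing $t$. Let $u_c$ and $v_c$ be the expected numbers of students with $c\in B^-$ and with $c\in B^+$, respectively. Then $x(c)=(u_c+v_c)/2$, and
\[
v_c-u_c=\frac p\ell\sum_{s\in P(c)}\Pr[c\in G_s(A)]\geq\frac p\ell\,x(c).
\]
Thus $u_c\leq(1-p/(2\ell))x(c)$ and $v_c\geq(1+p/(2\ell))x(c)$. Since $x(c)\leq q^+(c)$ and $pq^+(c)/(2\ell)\geq4\ell$, we obtain
\begin{equation}
\label{eq:slack}
u_c\leq q^+(c)-4\ell\ \text{ for all }c,\qquad v_c\geq q^+(c)+4\ell\ \text{ if }x(c)=q^+(c).
\end{equation}

Regard the probabilities of the students' options as variables. Each $u_c$ and each $v_c$ is a sum of variables, and each variable occurs in at most $2\ell$ of these sums. Suppose that $\nu>0$ variables are fractional. Call one of the sums \emph{heavy} if it contains more than $4\ell$ fractional variables. There are fewer than $\nu/2$ heavy sums. Each student's variables add up to $1$, so at most $\nu/2$ students have a fractional variable. Hence some non-zero direction, supported on the fractional variables, preserves all heavy sums and all student totals. Move along this direction or its opposite until another variable becomes integral, choosing between the two at random so that the expected change is zero. Repeat until all variables are integral.

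Each student now has one option, chosen with its original probability. A sum does not change while it is heavy, and it changes by at most $4\ell$ in total afterwards. By \eqref{eq:slack}, the final values satisfy $u'_c\leq q^+(c)$ for all $c$, and $v'_c\geq q^+(c)$ whenever $x(c)=q^+(c)$.

Give each student her set $B^-$. For each course with $x(c)=q^+(c)$, also give $c$ to exactly $q^+(c)-u'_c$ of the $v'_c-u'_c$ students with $B^+\setminus B^-=\{c\}$. The result is a matching $M$ that respects $t$. A student $s$ with option $(A,j)$ holds an initial segment of $G_s(A)$, and she holds all of it if $j=0$. The set $A$ contains every $c$ with $y_{sc}=1$, so $A_M(s)\subseteq A$ by Observation~\ref{obs:respect}. The theorem follows from Lemmas~\ref{lem:greedy} and~\ref{lem:lowering}.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Call a student a \emph{guest} of a course if she lists it, but not in first place. The constructions in this section and the next rely on the following fact.

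\begin{observation}
\label{obs:guest}
If a course ranks its guests above all other students, and its quota is at least the number of its guests, then it is available to all its guests in every matching.
\end{observation}

Our first bound uses copies of the unsolvable instance of \cite{MM,RM} that share their two-credit course.

\begin{proposition}
\label{prop:half}
For each $m\geq3$ there is a credit-only instance with $m$ courses, each of one or two credits, in which every matching has at least $\lfloor(m-1)/2\rfloor$ blocking students. At least this many limits must be changed for a pair-stable matching to exist.
\end{proposition}
\begin{proof}
Take a two-credit course $d$ of quota $m$, and $\lfloor(m-1)/2\rfloor$ copies of the following. Courses $a$ and $c$ have one credit and quota $1$, and rank their guest first. Student $s$ has limit $2$ and list $a\succ d\succ c$, and student $s'$ has limit $1$ and list $c\succ a$. If $m$ is even, add a course that nobody lists.

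Suppose that in some copy both students keep their limits and neither blocks. If $a$ is available to $s$, then she holds $\{a,c\}$ by Lemma~\ref{lem:greedy}(i), and $(s',a)$ blocks. Otherwise $s'$ holds $a$ and $s$ holds $d$, and $(s',c)$ blocks. Both cases are contradictory.
\end{proof}

With excluded combinations, nearly one change per course can be needed. In the next construction the changes must add up to a prescribed residue. Each changed limit contributes a power of two, and the residue has nearly $m$ ones in binary.

\begin{theorem}
\label{thm:lower}
For each $m\geq10$ there is an instance with $m$ one-credit courses and student-specific excluded pairs of courses in which the limits of at least $m-\log_2m-6$ students must be changed for a pair-stable matching to exist.
\end{theorem}
\begin{proof}
Let $r=m-2$, $R=2^{r-1}$ and $K=3r$. Let $\beta$ be the least integer with $2^\beta>K$, so that $2^\beta\leq6r<R$. Put $J=(2r+1)R-2^\beta$, and note that $2rR<J<KR$.

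The courses are $c_0,\dots,c_r$ and $d$. Every student has limit $m$, and the students are as follows.
\begin{itemize}
\item For $1\leq i\leq r$, there are $q^+(c_i)+r$ students of type $i$, with list $c_i\succ c_{i-1}\succ\dots\succ c_0$. They cannot combine $c_i$ with another course.
\item There are $K$ students of type $0$, with list $c_0\succ d\succ c_r$. They cannot combine $d$ with another course.
\item There are $J$ \emph{dummies}, who list only $c_0$.
\end{itemize}
Each course ranks its guests first, then any dummies, then the remaining students. Its quota equals its number of guests. The guests of $d$ and $c_r$ are the students of type $0$. For $j<r$, the guests of $c_j$ are the students of types $j+1,\dots,r$. The quotas are therefore well defined, in the order $c_r,\dots,c_0$.

Suppose that the limits of $E$ students are changed and that $M$ is then pair-stable. We may assume that $E<r$. All credits equal $1$, so by Lemma~\ref{lem:greedy}(i) each student $s$ holds an initial segment of her original greedy choice from $A_M(s)$. An unchanged student holds all of it. By Observation~\ref{obs:guest}, only a student's first choice can be unavailable to her.

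Let $v_j$ be the number of guests of $c_j$ who do not hold it. This is also the number of its seats not taken by guests. For $j\geq1$, more than $q^+(c_j)$ unchanged students rank $c_j$ first. So $c_j$ is full, and exactly $v_j$ students of type $j$ hold it.

Consider a student of type $i\geq1$ and the courses $c_0,\dots,c_{i-1}$ of which she is a guest. If she holds $c_i$, she misses all of them. Otherwise she misses exactly $c_0,\dots,c_{h-1}$ for some $0\leq h\leq i$, and $h=0$ if she is unchanged. For $h\geq1$, let $u_h$ count the students in this second situation with value $h$. Then
\[
v_j=\sum_{h=j+1}^r(v_h+u_h)\qquad(0\leq j<r).
\]
Equivalently, $v_{r-1}=v_r+u_r$, and $v_{j-1}=2v_j+u_j$ for $1\leq j<r$.

Let $w$ students of type $0$ hold $c_0$, and let $e$ of these fail to hold $c_r$. A student of type $0$ without $c_0$ does not hold $c_r$, because $d$ is available to her. So $v_r=K-w+e$, and the recurrence gives
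\begin{equation}
\label{eq:binary}
v_0=R(K-w+e)+\sum_{h=1}^r2^{h-1}u_h.
\end{equation}
Let $u_0$ be the number of dummies with limit $0$. The numbers $e,u_0,\dots,u_r$ count disjoint sets of changed students, so their sum is at most $E$.

If $w>0$, then $c_0$ is available to all dummies, and $J-u_0$ of them hold it. If $w\geq K-E$, we would therefore have $v_0\geq J-u_0+w\geq J$, whereas \eqref{eq:binary} gives $v_0\leq2ER<J$. So $w<K-E$. Some unchanged student of type $0$ thus lacks $c_0$, which must be full. If $w=0$, then $v_0\leq J<KR$, contrary to \eqref{eq:binary}. Hence $0<w<K$ and $v_0=J-u_0+w$.

Reducing \eqref{eq:binary} modulo $R$, we obtain
\[
R-2^\beta+w\;\equiv\;u_0+\sum_{h=1}^r2^{h-1}u_h\pmod R.
\]
The right-hand side is a sum of at most $E$ powers of two, so its residue has at most $E$ ones in binary. Since $w<2^\beta$, the left-hand side is less than $R$ and has ones in positions $\beta,\dots,r-2$. Therefore
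\[
E\geq r-1-\beta\geq m-3-\log_2(6r)\geq m-\log_2m-6.\qedhere
\]
\end{proof}

This instance has exponentially many students. For any fixed $\eta>0$, disjoint copies of one sufficiently large instance give arbitrarily large instances with $n=O(m)$ in which $(1-\eta)m$ limits must change.

\section{Finding a matching with few blocking students}
\label{sec:complexity}

We use two known results. The first is due to Etessami and Yannakakis \cite{EY}. Consider a class of maps $\Phi$ from a cube to itself that can be evaluated in polynomial time and have Lipschitz constants of polynomial bit length. Given a rational $\eps>0$, the problem of finding $t$ with $\|\Phi(t)-t\|_\infty\leq\eps$ is in PPAD.

The second is the PPAD-completeness of {\sc pure-circuit} \cite[Theorem 2.1]{DFHM}. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. The task is to give each node a value in $\{0,1,\bot\}$ so that the following hold.
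\begin{itemize}
\item A {\sc nor} gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A {\sc purify} gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, then both outputs equal it.
\end{itemize}

\begin{theorem}
\label{thm:ppad}
Finding a matching as in Theorem~\ref{thm:main} or Theorem~\ref{thm:credit} is PPAD-complete. So is finding a matching with at most $m+n^{1-\gamma}$ blocking students, for each fixed $\gamma\in(0,1)$. The last problem is PPAD-hard even if every student has limit $2$ and lists at most three courses, in each of the following cases:
\begin{enumerate}
\item[(a)] the instance is credit-only, every course has one or two credits, and only students in first-blocking coalitions are counted;
\item[(b)] every course has one credit, all students have the same excluded pairs of courses, and only students in size-blocking pairs are counted.
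\end{enumerate}
\end{theorem}
\begin{proof}
The responses in Theorems~\ref{thm:main} and~\ref{thm:credit} have Lipschitz constants of polynomial bit length, and they can be evaluated in polynomial time. For Theorem~\ref{thm:credit}, note that the terms of $W$ fall into at most $m+1$ groups of identical terms, and that $\tau\mapsto W(z^\tau)$ is piecewise linear with polynomially many pieces. By Lemma~\ref{lem:clearing}, finding an $\eps$-clearing vector is therefore in PPAD, and Lemma~\ref{lem:rounding} converts it into the required matching in polynomial time. This matching has at most $m$ blocking students. It remains to prove hardness in cases (a) and (b), which implies all the other hardness claims.

\medskip\noindent\emph{A numerical version of the circuit.}
Take an instance of {\sc pure-circuit}. We give each node $w$ a set $I(w)$ of one or two inputs and a threshold $\theta_w\in\{2,3\}$. For a {\sc nor} gate with inputs $u,v$ and output $w$, let $I(w)=\{u,v\}$ and $\theta_w=2$. For a {\sc purify} gate with input $u$ and outputs $v,w$, add a new node $u'$ and let
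\[
I(u')=\{u\},\quad I(v)=I(w)=\{u'\},\quad\theta_{u'}=\theta_v=2,\quad\theta_w=3.
\]
Let $V$ be the resulting set of nodes. Suppose that $\xi\in[0,1]^V$ satisfies
\begin{equation}
\label{eq:network}
\Bigl|\,\xi_w-\Bigl\langle\theta_w-4\sum_{u\in I(w)}\xi_u\Bigr\rangle\Bigr|\leq\frac18\qquad(w\in V).
\end{equation}
Give $w$ the value $0$ if $\xi_w\leq1/8$, the value $1$ if $\xi_w\geq7/8$, and $\bot$ otherwise. A node of threshold $2$ has value $1$ if its input sum is at most $1/4$, and value $0$ if that sum is at least $1/2$. For threshold $3$, the corresponding bounds are $1/2$ and $3/4$. So the {\sc nor} gates are satisfied, and each {\sc purify} gate copies an input in $\{0,1\}$. Moreover, in a {\sc purify} gate $v$ has value $0$ if $\xi_{u'}\geq1/2$, and $w$ has value $1$ otherwise. It therefore suffices to solve \eqref{eq:network}.

\medskip\noindent\emph{The instance.}
Let $H=4|V|$, and let $N$ be an integer to be chosen below. Create courses $a_{v,i}$ and $d_{v,i}$ for $v\in V$ and $0\leq i\leq H$, and one further course $o$. In case (a), each $d_{v,i}$ has two credits and all other courses have one. In case (b), all courses have one credit, and no $d_{v,i}$ can be combined with another course. All limits are $2$, so the feasible sets are the same in both cases.

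Assign a target course $f(v,i)$ to each pair $(v,i)$. For each $w$ with $v\in I(w)$, exactly four indices $i\geq1$ have $f(v,i)=a_{w,0}$. All remaining indices have $f(v,i)=o$. For each $v\in V$, create the following students:
\begin{itemize}
\item for $0\leq i\leq H$, a block of $N$ \emph{switches} with list $a_{v,i}\succ d_{v,i}\succ f(v,i)$;
\item for $0\leq i<H$, a block of $N$ \emph{relays} with list $d_{v,i}\succ a_{v,i+1}$;
\item $(8-\theta_v)N$ \emph{dummies}, who list only $a_{v,0}$.
\end{itemize}
Each $a_{v,0}$ has quota $8N$, course $o$ has quota $n$, and all other courses have quota $N$. Each course ranks its guests first, then any dummies, then the remaining students. Observation~\ref{obs:guest} applies to every course.

We have $m=2|V|(H+1)+1$ and $n\leq|V|(2H+7)N$. Since $\gamma$ is fixed, we can choose $N$ polynomial in $|V|$ so that
\[
E:=m+n^{1-\gamma}\leq\frac N{400H}.
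\]
Let $M$ be a matching in which at most $E$ students are counted, in the sense of (a) or (b). Call all other students \emph{good}.

\medskip\noindent\emph{Good students.}
Consider a good switch with list $a\succ d\succ f$. Both $d$ and $f$ are available to her. She does not hold $\emptyset$ or $\{f\}$, as she would form a size-blocking pair with $d$. She does not hold $\{a\}$, as she would form one with $f$. If she holds $\{d\}$ and $a$ is available, then $\{a,f\}$ gives a first-blocking coalition in case (a), and $a$ gives a size-blocking pair in case (b). So she holds $\{a,f\}$ if $a$ is available, and $\{d\}$ otherwise. In the same way, a good relay holds her first choice if it is available and her second choice otherwise. A good dummy holds her course if it is available.

Now let $c$ be the first choice of some block, and let $X$ members of that block hold $c$. Suppose that $\sigma$ guests hold $c$ and that $b\geq0$ dummies list it. We claim that
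\begin{equation}
\label{eq:block}
\Bigl|\,X-N\clip{(q^+(c)-\sigma-b)/N}\Bigr|\leq E.
\end{equation}
If $X>0$, then $c$ is available to all its dummies, so at least $b-E$ of them hold it and $X\leq q^+(c)-\sigma-b+E$. If $c$ is full, then $X\geq q^+(c)-\sigma-b$. If it is not, then $X\geq N-E$. Together with $0\leq X\leq N$, these facts prove \eqref{eq:block}.

\medskip\noindent\emph{Decoding.}
Let $X_{v,i}$ and $Y_{v,i}$ be the numbers of switches and of relays with index $(v,i)$ who hold their first choice. The number of guests holding $d_{v,i}$ is within $E$ of $N-X_{v,i}$. For $i<H$, \eqref{eq:block} thus gives $|Y_{v,i}-X_{v,i}|\leq2E$. Similarly $|X_{v,i+1}-Y_{v,i}|\leq2E$. Hence $|X_{v,i}-X_{v,0}|\leq4HE$ for all $i$.

The number of switches with index $(v,i)$ who hold $f(v,i)$ is within $E$ of $X_{v,i}$. At most eight blocks have target $a_{w,0}$. So the number of guests holding $a_{w,0}$ is within $8(4H+1)E$ of $4\sum_{u\in I(w)}X_{u,0}$. Put $\xi_v=X_{v,0}/N$, and apply \eqref{eq:block} to $a_{w,0}$, for which $q^+(a_{w,0})-b=\theta_wN$. The left-hand side of \eqref{eq:network} is then at most $(32H+9)E/N\leq1/8$, as required.
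\end{proof}

Case (b) may appear to conflict with \cite[Theorem 2]{RM}, which gives a polynomial-time algorithm for pair-size stability. That theorem has to be restricted: it holds for credit-only instances, but not for arbitrary downward-feasible constraints. Indeed, in Example~\ref{ex:triangle}, give $d$ one credit and exclude it from being combined with any other course. Every blocking pair used in the parity argument is then a size-blocking pair, so no pair-size-stable matching exists.

\section{Conclusion}
\label{sec:conclusion}

We have shown that, with strict preferences and no lower quotas, the number of students affected by the failure of stability can be bounded by the number of courses. Lowering at most one credit limit per full course gives a pair-stable matching under the original quotas, and for general downward-feasible constraints the bound $m$ is asymptotically optimal. Finding such a matching is PPAD-complete.

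Several questions remain. The worst-case minimum number of blocking students lies between $\lfloor(m-1)/2\rfloor$ and $m$, as does the worst-case number of changed limits in credit-only instances. We do not know the correct constant in either case. Our hardness proof does not cover coalition stability in credit-only instances, where a matching with few students in blocking coalitions might be computable in polynomial time. It would also be useful to know whether the matching of Theorem~\ref{thm:credit} can be found in time $f(m)$ times a polynomial in the input size, for some function $f$.

\begin{thebibliography}{99}\small

\bibitem{AL} E.~M. Azevedo and J.~D. Leshno. A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy}, 124(5), 2016.

\bibitem{BKLN} H.~Balasundaram, J.~B. Krishnashree, G.~Limaye and M.~Nasre. Stability notions for hospital residents with sizes. In \emph{Proceedings of FSTTCS 2025}, LIPIcs 360, 11:1--11:18, 2025.

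\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3(1), 1981.

\bibitem{Bud} E.~Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.

\bibitem{BCKM} E.~Budish, Y.-K. Che, F.~Kojima and P.~Milgrom. Designing random allocation mechanisms: theory and applications. \emph{American Economic Review}, 103(2), 2013.

\bibitem{CKK} Y.-K. Che, J.~Kim and F.~Kojima. Stable matching in large economies. \emph{Econometrica}, 87(1), 2019.

\bibitem{Cs1} G.~Cs\'aji. Near-feasible solutions to complex stable matching problems. arXiv:2502.02503, 2025.

\bibitem{Cs2} G.~Cs\'aji. Finding integral stable matchings is PPAD-complete: unimodular hypergraphs, network $b$-matchings, and kernels in perfect graphs. arXiv:2611.28976, 2026.

\bibitem{DGI} B.~C. Dean, M.~X. Goemans and N.~Immorlica. The unsplittable stable marriage problem. In \emph{Proceedings of IFIP TCS 2006}, 2006.

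\bibitem{Del} D.~Delacr\'etaz. Stability in matching markets with sizes. Working paper, 2019.

\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Pure-Circuit: strong inapproximability for PPAD. In \emph{Proceedings of FOCS 2022}, 2022. arXiv:2209.15149.

\bibitem{EY} K.~Etessami and M.~Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM Journal on Computing}, 39(6), 2010.

\bibitem{HP} Z.~Hu and C.~G. Plaxton. Hospitals/Residents with inseparable couples: finding a coalition-stable assignment is NP-hard. arXiv:2607.18634, 2026.

\bibitem{KaKo} Y.~Kamada and F.~Kojima. Fair matching under constraints: theory and applications. \emph{Review of Economic Studies}, 91(2), 2024.

\bibitem{KI} Y.~Kawase and A.~Iwasaki. Near-feasible stable matchings with budget constraints. In \emph{Proceedings of IJCAI 2017}, 2017. arXiv:1705.07643.

\bibitem{KK} D.~Kornbluth and A.~Kushnir. Undergraduate course allocation through competitive markets. arXiv:2412.05691, 2024.

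\bibitem{MM} E.~J. McDermid and D.~F. Manlove. Keeping partners together: algorithmic results for the hospitals/residents problem with couples. \emph{Journal of Combinatorial Optimization}, 19(3), 2010.

\bibitem{NNT} H.~Nguyen, T.~Nguyen and A.~Teytelboym. Stability in matching markets with complex constraints. \emph{Management Science}, 67(12), 2021.

\bibitem{NPV} T.~Nguyen, A.~Peivandi and R.~Vohra. Assignment problems with complementarities. \emph{Journal of Economic Theory}, 165, 2016.

\bibitem{NV} T.~Nguyen and R.~Vohra. Near-feasible stable matchings with couples. \emph{American Economic Review}, 108(11), 2018.

\bibitem{RRS} V.~R\"odl, A.~Ruci\'nski and E.~Szemer\'edi. A Dirac-type theorem for 3-uniform hypergraphs. \emph{Combinatorics, Probability and Computing}, 15, 2006.

\bibitem{RM} J.~Rodr\'iguez and D.~Manlove. Course allocation with credits via stable matching. arXiv:2505.21229, 2025. Preliminary version in \emph{Proceedings of SAGT 2025}, LNCS 15953, 286--303.

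\bibitem{ST} D.~B. Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming}, 62, 1993.

\bibitem{Starr} R.~M. Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37(1), 1969.

\end{thebibliography}

\end{document}
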